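\documentclass[final,3p,times,sort,compress]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ARI}{\operatorname{ARI}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{frontmatter}

\title{From Pleasure Island to the Antipodes:\\ Robust Partitions That Ignore the Ground Truth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Constant Potts Model, a node is robust if it has no reason to leave its community at any resolution. The fraction of robust nodes has been proposed as a guide to accuracy. We prove that every sparse network has partitions that are almost perfectly robust and unrelated to its communities. The number of parts is any fixed prime power.
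Robustness: For every graph with $n$ nodes and maximum degree $\Delta$, and every ground truth with $r$ blocks, some partition divides each block evenly and has only $O(\Delta^2\sqrt{rn})$ non-robust nodes.
Stability: If an imbalance of $\varepsilon n$ is tolerated, only $O(r\Delta^3/\varepsilon)$ nodes have more neighbors in another part than in their own. In particular, every bounded-degree graph has a nearly balanced internal partition up to a number of exceptions that is independent of $n$. The previous bound was $o(n)$.
Accuracy: In a wide class of random graphs, sparse or dense, including the planted partition model, robustness $1-o(1)$ is attained with Adjusted Rand Index $O(1/n)$.
The proofs run better-response dynamics on a symmetric family of fractional partitions and apply a Borsuk--Ulam theorem at many times simultaneously.
\end{abstract}

\begin{keyword}
Community Detection \sep Constant Potts Model \sep Hedonic Games \sep Internal Partitions \sep Borsuk--Ulam Theorem
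\end{keyword}

\end{frontmatter}

\section{Introduction}

A community detection method usually offers many answers for the same network. They depend on the starting point and on a resolution parameter, and the user must choose among them without seeing the ground truth. A common principle is to trust the answers that survive a change of resolution~\cite{arenas}.

Felipe, Avrachenkov and Menasch\'e~\cite{felipe} gave this principle a precise form for the Constant Potts Model (CPM)~\cite{cpm}, an objective optimized by the Leiden algorithm~\cite{leiden}. They treat each node as a player with two wishes:
\begin{itemize}
\item to share its community with many \emph{friends}, that is, neighbors;
\item to share it with few \emph{strangers}, that is, non-neighbors.
\end{itemize}
The resolution $\gamma\in[0,1]$ sets the exchange rate between the two.

\paragraph{\textbf{Robustness perspective}}
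Let $G=(V,E)$ be a simple graph with $n$ nodes, $m$ edges, adjacency matrix $A$, maximum degree $\Delta\ge1$ and chromatic number $\chi$. Let $\pi=\{\C_1,\dots,\C_K\}$ be a partition, and let $\sigma_i$ be the index of the community of node $i$. Write $d_i^k$ and $\hat d_i^k$ for the numbers of friends and strangers of $i$ in $\C_k\setminus\{i\}$. The utility of $\C_k$ to $i$ is $(1-\gamma)d_i^k-\gamma\hat d_i^k$. Node $i$ is \emph{robust} if its own community is a best choice for every $\gamma$, that is, if
\begin{equation}\label{eq:robust}
d_i^{\sigma_i}\ge d_i^k\quad\text{and}\quad \hat d_i^{\sigma_i}\le \hat d_i^k\qquad\text{for all }k .
\end{equation}
The \emph{robustness} $R(G,\pi)$ is the fraction of robust nodes, and $\pi$ is \emph{fully robust} if $R(G,\pi)=1$. As in~\cite{felipe}, the number of communities is given. Our method also restricts its value.

\begin{assumption}[Number of Communities]\label{ass:K}
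$K\ge2$ is a fixed prime power, and $n>K$.
\end{assumption}

\paragraph{\textbf{Accuracy perspective}}
A \emph{ground truth} is any partition $\pi^\star=\{V_1,\dots,V_r\}$ into nonempty blocks. The number $r$ is arbitrary, and $r=1$ is allowed. Accuracy is measured by the Adjusted Rand Index (ARI)~\cite{ari}, which is $1$ for perfect agreement and about $0$ for a random guess. The following partitions reveal nothing about $\pi^\star$.

\begin{definition}[Neutral Partition]
A partition is \textbf{equitable} if its community sizes differ by at most one. It is \textbf{neutral} if it is equitable and each number $n_{k\ell}=|\C_k\cap V_\ell|$ equals $\lfloor |V_\ell|/K\rfloor$ or $\lceil |V_\ell|/K\rceil$.
\end{definition}

\paragraph{\textbf{Confronting robustness and accuracy}}
The experiments in~\cite{felipe} show that planted partitions are often highly robust, and robustness is proposed there as a criterion for selecting partitions. This raises two questions. Which networks have a partition of high robustness? When one exists, must it resemble the ground truth?

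Optimizing the CPM does not answer even the first question. At $\gamma=0$ the grand coalition is optimal. At larger $\gamma$, a difference in community sizes can keep many nodes away from their friends. Condition~\eqref{eq:robust} asks for a balance that holds with no force maintaining it, and one might expect this to require real communities. We show that the symmetry between the $K$ labels is enough to produce such a balance, and that it can be produced inside every block of the ground truth at once.

\paragraph{\textbf{Contributions}}
Our results are the following.
\begin{itemize}
\item \textbf{Robust neutral partitions in every sparse network.} For every graph and every ground truth, some neutral partition has robustness $1-O(\Delta^2\sqrt{r/n})$. Robustness $1-o(1)$ is also attained for heavy-tailed degrees, provided that they are uniformly integrable and $r=o(n)$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).

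\item \textbf{A bounded number of unstable nodes.} If the blocks need only be divided evenly up to $\varepsilon n$ nodes, all but $O(r\Delta^3/\varepsilon)$ nodes can be made stable at $\gamma=0$, however large the network is (Theorem~\ref{thm:bounded}). For $K=2$ and $r=1$, this gives nearly balanced internal partitions with $O(1)$ exceptional nodes, in place of the $o(n)$ exceptions of Anastos, Cooley, Kang and Kwan~\cite{ackk}.

\item \textbf{Random networks of any density.} In graphs with independent edges, comparable expected degrees and a small amount of noise, some neutral partition has robustness $1-O(1/\log n)$ (Theorem~\ref{thm:random}). This covers the planted partition model used in~\cite{felipe}, even when there are no edges between the blocks.
\end{itemize}
These are existence results, and the partitions may contain a few unstable nodes. They show that a robustness score near one cannot certify accuracy. They do not say that Leiden finds such partitions, so they are compatible with the correlation observed in~\cite{felipe} among its outputs.

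\paragraph{\textbf{Outline}}
Section~\ref{sec:background} reviews earlier work and sets up the tools. Section~\ref{sec:analytical} proves the results for arbitrary graphs, and Section~\ref{sec:random} treats random networks. Section~\ref{sec:conclusion} states what remains open. The notation is collected in~\ref{sec:notation}.

\section{Background and Literature Review}\label{sec:background}

Quality functions for community detection are known to have misleading optima. Random graphs can have high modularity~\cite{guimera}, and very different partitions can have nearly the same modularity~\cite{good}. For stochastic block models, Coja-Oghlan et al.~\cite{badminima} prove that bad local minima exist, and Bhamidi et al.~\cite{ogp} prove an overlap gap property for modularity. Here the graph and the ground truth are arbitrary, and stability is required at all resolutions.

Section~\ref{sec:internal} connects robustness to a classical problem in graph theory. Section~\ref{sec:topology} introduces the continuous setting of our proofs.

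\subsection{From Robust Nodes to Internal Partitions}\label{sec:internal}

\subsubsection{Regret}

Define the \emph{regret} of node $i$ and the \emph{total regret} of $\pi$ by
\[
\rho_i=\max_k d_i^k-d_i^{\sigma_i},\qquad \Reg(\pi)=\sum_{i\in V}\rho_i .
\]
Regrets are nonnegative integers, and $\rho_i=0$ means that $i$ is stable at $\gamma=0$. Part~(i) below is a node-by-node form of the criterion for balanced partitions in~\cite{felipe}.

\begin{lemma}\label{lem:basic}
Let $\pi$ be equitable.
\begin{itemize}
\item[(i)] Node $i$ is robust if and only if $\rho_i=0$.
\item[(ii)] Deleting at most $(K-1)\Reg(\pi)$ edges makes $\pi$ fully robust.
\item[(iii)] If $\pi$ is neutral, then $|\ARI(\pi,\pi^\star)|\le 2K/(n-K)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Robust nodes have zero regret. If $\rho_i=0$ and $k\ne\sigma_i$, then
$\hat d_i^{\sigma_i}=|\C_{\sigma_i}|-1-d_i^{\sigma_i}\le|\C_k|-d_i^k=\hat d_i^k$.

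(ii) For each $i$ and $k\neq\sigma_i$, mark $(d_i^k-d_i^{\sigma_i})_+\le\rho_i$ edges from $i$ to $\C_k$, and delete all marked edges. No edge inside a community is lost, so all regrets become zero.

(iii) Let $P$, $P^\star$ and $Q$ count the pairs of nodes that lie together in $\pi$, in $\pi^\star$, and in both. With $Q_0=PP^\star/\binom n2$,
\[
\ARI(\pi,\pi^\star)=\frac{Q-Q_0}{(P+P^\star)/2-Q_0}.
\]
Dividing $s$ nodes as evenly as possible into $K$ parts minimizes the number of pairs kept together. This number is at most $\binom s2/K$, the mean for a random division. By convexity it is at least $s(s-K)/(2K)\ge\binom s2/K-s/2$. Hence both $Q$ and $Q_0$ lie in $[P^\star/K-n/2,\,P^\star/K]$. The numerator is thus at most $n/2$ in absolute value, and the denominator is at least $P/2\ge n(n-K)/(4K)$.
\end{proof}

\subsubsection{Internal Partitions and Friendly Bisections}

For $K=2$, a partition into nonempty parts with zero total regret is called \emph{internal}, or \emph{friendly}. Stiebitz~\cite{stiebitz} showed that regret at most one is achievable at every node, with no control on the sizes of the parts. DeVos, and Ban and Linial~\cite{banlinial}, conjectured that for each degree only finitely many regular graphs lack an internal partition. This has been verified for several small degrees, recently for $5$ and $8$ by Lin and Zeng~\cite{linzeng}.

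The work closest to ours is that of Anastos, Cooley, Kang and Kwan~\cite[Theorem~1.4]{ackk}. For fixed $\Delta$, they prove that every graph has a bisection with $o(n)$ nodes of positive regret. They run a symmetric random recoloring process for a bounded number of rounds, so that concentration keeps the parts balanced, and they point out that longer runs are hard to analyze. Their proof gives a linear-time algorithm. Ours gives no efficient algorithm, but it controls the balance of an arbitrarily long run.

For $G(n,1/2)$, a bisection with $o(n)$ exceptions was conjectured by F\"uredi and obtained by Ferber et al.~\cite{ferber}. Dandi, Gamarnik and Zdeborov\'a~\cite{dandi} extended this to sparser Erd\H{o}s--R\'enyi graphs, and Minzer, Sah and Sawhney~\cite{minzer} removed the exceptions in $G(n,1/2)$.

\subsection{From the Hedonic Potential to the Borsuk--Ulam Theorem}\label{sec:topology}

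\subsubsection{Fractional Partitions}

Let $X$ be the polytope of nonnegative $n\times K$ matrices whose rows sum to one. Its points are \emph{fractional partitions}, and its vertices are ordinary partitions. Its center $c$ has all entries equal to $1/K$. We write $\supp x$ for the set of positions of nonzero entries. The inner product $\ip{\cdot}{\cdot}$ and the norms $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ are entrywise, while $\|\cdot\|$ is the spectral norm.

\paragraph{\textbf{Undecided Nodes}}
For $k\ne k'$, let $H_{kk'}(x)=\{i: x_{ik}>0,\ x_{ik'}>0\}$. The union $H(x)$ of these sets is the set of \emph{undecided} nodes. Every other node lies wholly in one community.

\paragraph{\textbf{Bias}}
The \emph{bias} of $x$ is the $r\times K$ matrix with entries
\[
b(x)_{\ell k}=\sum_{i\in V_\ell}\Big(x_{ik}-\frac1K\Big).
\]
It satisfies $\|b(x)-b(y)\|_1\le\|x-y\|_1$.

\paragraph{\textbf{Potential}}
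For a parameter $\tau>0$, put
\[
B=A+\tau I,\qquad F(x)=\tfrac12\ip{x-c}{B(x-c)} .
\]
On ordinary partitions, $F$ is a constant plus the number of edges inside communities, which is the hedonic potential at $\gamma=0$. The term $\tau I$ rewards nodes for being decided. Each row of $Bc$ is constant and each row of $y-x$ sums to zero, so for $x,y\in X$,
\begin{equation}\label{eq:taylor}
F(y)-F(x)=\ip{Bx}{y-x}+\tfrac12\ip{y-x}{B(y-x)} .
\end{equation}
For $S\subseteq V$, let $\nu(S)$ be the number of nonnegative eigenvalues of the principal submatrix $B[S]$, counted with multiplicity. By interlacing, $\nu(S')\le\nu(S)$ when $S'\subseteq S$.

\subsubsection{Symmetric Families}

Identify the $K$ labels with the additive group $\Gamma$ of the field with $K$ elements. Translation of labels lets $\Gamma$ act on $X$ by permuting columns. It also acts on $\R^K_0=\{v\in\R^K:\sum_kv_k=0\}$, where it fixes only the zero vector. A map is \emph{equivariant} if it commutes with these actions.

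Let $\Theta_N$ be the join of $N+1$ copies of the discrete set $\Gamma$. It is a finite simplicial complex of dimension $N$, it is $(N-1)$-connected, and $\Gamma$ acts freely on it. A \emph{family} is a continuous equivariant map $\Theta_N\to X$. We use the following theorem of \"Ozaydin and Volovikov~\cite{volovikov}; see also~\cite[Chapter~6]{matousek}. It is the only reason that $K$ must be a prime power.

\begin{theorem}[\cite{volovikov}]\label{thm:BU}
If $N=t(K-1)$ for an integer $t\ge1$, then every continuous equivariant map $\Theta_N\to(\R^K_0)^t$ has a zero.
\end{theorem}

For $K=2$, the complex $\Theta_N$ is the $N$-sphere with its antipodal map, and this is the Borsuk--Ulam theorem.

Several ideas behind our proof come from elsewhere. Equivariant topology is a standard tool for dividing many sets evenly, as in necklace splitting~\cite{alon}. Critical points obtained from $N$-parameter families are known to have Morse index at most about $N$~\cite{lazer}. Lemma~\ref{lem:round} is a polyhedral form of that principle, proved with a dimension count in the style of Beck and Fiala~\cite{beckfiala}. Our pigeonhole argument is inspired by the use of slowly growing min-max levels for minimal hypersurfaces by Marques and Neves~\cite{marquesneves}, and by the half-volume spectrum of Mazurowski and Zhou~\cite{halfvolume}.

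\section{Analytical Contributions}\label{sec:analytical}

In Section~\ref{sec:fractional} we construct an approximate fractional equilibrium with small bias and a spectral constraint on its undecided nodes. In Section~\ref{sec:robustness} we turn it into an ordinary partition. Implicit constants may depend on $K$.

\subsection{Nearly Neutral Fractional Equilibria}\label{sec:fractional}

\begin{theorem}\label{thm:fractional}
Let $\tau>0$, let $L\ge1$ be an integer, and put $\Lambda=\min\{2m/n,\sqrt{2m/L}\}$. For every ground truth with $r$ blocks there is $x\in X$ such that:
\begin{itemize}
\item[(a)] if $x_{ik}>0$, then $(Ax)_{ik}\ge (Ax)_{ik'}-2\tau$ for all $k'$;
\item[(b)] $\|b(x)\|_1\le 2n(\Lambda+\tau)/(\tau L)$;
\item[(c)] $\nu(H_{kk'}(x))\le 2rKL$ for all $k\ne k'$.
\end{itemize}
\end{theorem}

The center satisfies (a) and (b), but all of its nodes are undecided. Condition (c) is what limits the number of such nodes.

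We first describe the idea. We run a continuous better-response dynamic on all members of a family, and we round the family after each step so that (c) holds throughout. Theorem~\ref{thm:BU} selects one member whose bias vanishes at $L$ prescribed checkpoints. The potential is bounded, so after one of these checkpoints there is a period in which it grows little. Any change of bias must be paid for by a gain in potential, so the bias stays small during that period. The periods can be made as long as we wish at no cost in dimension, so this period contains a moment at which the dynamic is almost at rest.

\subsubsection{A Continuous Better-Response Step}

Each node shifts mass toward the communities that are better by more than $\tau$. Define
\[
w_{ikk'}(x)=x_{ik}\big((Bx)_{ik'}-(Bx)_{ik}-\tau\big)_+,\qquad W(x)=\sum_{i,k,k'}w_{ikk'}(x).
\]
Since $(Bx)_{ik}=(Ax)_{ik}+\tau x_{ik}$, the equality $W(x)=0$ implies condition (a).

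\begin{lemma}\label{lem:step}
There are $h>0$ and a continuous equivariant map $T:X\to X$ such that, for all $x\in X$,
\[
\|T(x)-x\|_1\le 2hW(x),\qquad F(T(x))-F(x)\ge \tfrac12\tau hW(x).
\]
\end{lemma}

\begin{proof}
Let $e_{ik}$ be the matrix units. Put $v(x)=\sum_{i,k,k'}w_{ikk'}(x)(e_{ik'}-e_{ik})$ and $T(x)=x+hv(x)$. This map is continuous and equivariant, and it preserves row sums. The mass leaving entry $(i,k)$ is at most a constant times $hx_{ik}$, so $T(X)\subseteq X$ for small $h$. We have $\|v\|_2\le\|v\|_1\le2W$ and $\ip{Bx}{v}\ge\tau W$. By~\eqref{eq:taylor}, the gain is at least $h\tau W-2h^2\|B\|W^2$. It remains to take $h$ so small that $4h\|B\|\max_XW\le\tau$.
\end{proof}

\subsubsection{Rounding a Whole Family}

A single fractional partition can be pushed to the boundary along any direction in which $F$ is convex, without loss of potential. For a family, these choices must be continuous and equivariant. The next lemma shows that this is possible while the number of available directions exceeds the dimension of the family. Let
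\[
Y_N=\{x\in X:\ \nu(H_{kk'}(x))\le N+r+1\ \text{ for all }k\ne k'\}.
\]
This set is closed, because supports can only shrink in a limit and $\nu$ is monotone.

\begin{lemma}\label{lem:round}
For every family $x:\Theta_N\to X$ and every $\eta>0$, there is a family $y:\Theta_N\to Y_N$ such that, for all $\theta$,
\begin{equation}\label{eq:round}
F(y(\theta))\ge F(x(\theta))-\eta,\qquad \|b(y(\theta))-b(x(\theta))\|_1\le\eta .
\end{equation}
\end{lemma}

\begin{proof}
For $S\subseteq V$, take the span of the eigenvectors of $B[S]$ with nonnegative eigenvalues, extended by zero outside $S$. Let $U_S$ consist of the vectors in this span that sum to zero on every block $V_\ell$. Then $\dim U_S\ge\nu(S)-r$. Let $\mathcal U_S$ be the space of $n\times K$ matrices with columns in $U_S$ and zero row sums. This space is $\Gamma$-invariant. Each $u\in\mathcal U_S$ satisfies $\ip{u}{Bu}\ge0$, and adding $u$ does not change the bias. Call $y\in X$ \emph{$S$-reduced} if
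\[
\dim\{u\in\mathcal U_S:\ \supp u\subseteq\supp y\}\le N+1 .
\]

\textbf{Step 1: reduction to one set.} We claim that, for any $S$, any family $x$ and any $\eta>0$, there is a family $y$ satisfying~\eqref{eq:round} such that each $y(\theta)$ is $S$-reduced and $\supp y(\theta)\subseteq\supp x(\theta)$.

Given the claim, apply it to all $2^n$ sets $S$ in turn, with tolerance $\eta/2^n$. Supports only shrink, so each final $y(\theta)$ is $S$-reduced for every $S$. Take $S=H_{kk'}(y(\theta))$. For $u\in U_S$, the matrix with $u$ in column $k$, $-u$ in column $k'$ and zeros elsewhere lies in $\mathcal U_S$ and is supported in $\supp y(\theta)$. Hence $\nu(S)-r\le\dim U_S\le N+1$, as required. It remains to prove the claim.

\textbf{Step 2: a polytope for each simplex.} Let $0<\delta<1/(2K)$. The constants below do not depend on $\delta$. For $x\in X$, form $\tilde x\in X$ by replacing each entry with $(x_{ik}-\delta)_+$ and renormalizing the rows. Then $\|\tilde x-x\|_\infty=O(\delta)$. Put $\psi(x,y)=\ip{Bx}{y-x}$, and choose $C_0$ so that, for all $x,x',y\in X$,
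\[
|\psi(x,y)-\psi(x',y)|\le C_0\|x-x'\|_\infty,\qquad \psi(x,\tilde x)\ge-C_0\delta .
\]
Subdivide $\Theta_N$ barycentrically until $\|x(\theta)-x(\theta')\|_\infty<\delta$ whenever $\theta,\theta'$ lie in a common simplex. For a simplex $s$, let $x_s$ be the value of the family at its barycenter. Let $\Pi$ be the orthogonal projection onto $\mathcal U_S^\perp$. Define $P(s)$ as the set of $y\in X$ such that
\begin{equation}\label{eq:carrier}
\supp y\subseteq\bigcup_{a}\supp\tilde x(a),\qquad
\Pi y\in\operatorname{conv}\{\Pi\tilde x(a)\}_a,\qquad
\psi(x_s,y)\ge-(1+\dim s)C_0\delta,
\end{equation}
where $a$ ranges over the vertices of $s$. This is a convex polytope. We have $\tilde x(a)\in P(\{a\})$, and the choice of $C_0$ gives $P(s')\subseteq P(s)$ for every face $s'$ of $s$. In particular, $P(s)$ is nonempty. Also $P(gs)=gP(s)$ for $g\in\Gamma$.

Let $\theta\in s$ and $y\in P(s)$. If $y_{ik}>0$, then $x(a)_{ik}>\delta$ for some vertex $a$, and so $x(\theta)_{ik}>0$. By the second condition, $y-x(\theta)$ is within $O(\delta)$ of $\mathcal U_S$. Thus the bias changes by $O(\delta)$ from $x(\theta)$ to $y$, and the quadratic term in~\eqref{eq:taylor} is at least $-O(\delta)$. By the third condition, the linear term is at least $-(N+2)C_0\delta$. For small $\delta$, therefore, every $y\in P(s)$ meets~\eqref{eq:round} and the support condition at every $\theta\in s$.

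\textbf{Step 3: the reduced points are highly connected.} Let $Q(s)$ be the set of $S$-reduced points of $P(s)$. The support of $y$ is constant on the relative interior of each face of $P(s)$, and can only shrink on the boundary of that face. So $Q(s)$ is a union of closed faces.

Suppose that $y\in P(s)$ is not $S$-reduced. The matrices $u\in\mathcal U_S$ with $\supp u\subseteq\supp y$ and $\ip{Bx_s}{u}=0$ then form a space of dimension at least $N+1$. For each sufficiently small such $u$, both $y+u$ and $y-u$ lie in $X$ and satisfy~\eqref{eq:carrier}. Hence the smallest face of $P(s)$ containing $y$ has dimension at least $N+1$. The contractible complex $P(s)$ is thus obtained from $Q(s)$ by attaching cells of dimension at least $N+1$. It follows that $Q(s)$ is nonempty and $(N-1)$-connected.

\textbf{Step 4: extension.} We build the family $y$ by induction on skeleta, so that it maps each simplex $s$ into $Q(s)$. The group permutes the simplices freely, since an element that preserves a simplex fixes its barycenter. Choose one simplex $s$ in each orbit. If $s$ is a vertex, map it to any point of $Q(s)$. Otherwise its boundary is already mapped into $Q(s)$, because $Q(s')\subseteq Q(s)$ for all faces $s'$. This boundary is a sphere of dimension at most $N-1$, so by Step~3 the map extends to $s$ within $Q(s)$. Define $y$ on the rest of the orbit by equivariance. Step~2 now gives the claim.
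\end{proof}

\subsubsection{Balancing at Many Times}

\begin{proof}[Proof of Theorem~\ref{thm:fractional}]
Put $N=(r+1)(K-1)L$. Then $N+r+1\le2rKL$, so every point of $Y_N$ satisfies (c).

Let $M$ be a large integer and $\eta=M^{-2}$. In this proof, asymptotic notation refers to $M\to\infty$ with everything else fixed. The constant map with value $c$ is a family. Let $x_0$ be the result of applying Lemma~\ref{lem:round} to it. For $0\le t<LM$, let $x_{t+1}$ be the result of applying Lemma~\ref{lem:round} to the family $T\circ x_t$.

Let $u_1,u_2,\dots$ be orthonormal eigenvectors of $A$ in order of decreasing eigenvalue, with $u_j=0$ for $j>n$. Consider the continuous equivariant map
\[
\theta\longmapsto\Big(\big(b(x_{jM}(\theta))\big)_{0\le j<L},\ \big(u_j^{\top}(x_{LM}(\theta)-c)\big)_{1\le j\le L}\Big)\in(\R_0^K)^{(r+1)L}.
\]
By Theorem~\ref{thm:BU} it has a zero $\theta$. From now on, $x_t$ stands for $x_t(\theta)$.

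We bound the final potential. The rows of $z=x_{LM}-c$ have Euclidean norm at most one, so $\|z\|_2^2\le n$ and $\ip{z}{Az}\le2m$. The columns of $z$ are orthogonal to $u_1,\dots,u_L$. The squares of the eigenvalues of $A$ sum to $2m$, so all remaining eigenvalues are at most $\sqrt{2m/L}$. Hence $\ip{z}{Az}\le n\Lambda$ and $F(x_{LM})\le n(\Lambda+\tau)/2$.

On the other hand, $F(c)=0$. Lemmas~\ref{lem:step} and~\ref{lem:round} give
\[
\frac\tau2\sum_{t=0}^{LM-1}hW(x_t)\le F(x_{LM})+(LM+1)\eta\le\frac{n(\Lambda+\tau)}2+o(1).
\]
So one of the $L$ periods $J=\{jM,\dots,(j+1)M-1\}$ satisfies
\[
\sum_{t\in J}hW(x_t)\le\frac{n(\Lambda+\tau)}{\tau L}+o(1).
\]
The bias vanishes at time $jM$, and step $t$ changes it by at most $2hW(x_t)+\eta$. Therefore
\[
\|b(x_t)\|_1\le\frac{2n(\Lambda+\tau)}{\tau L}+o(1)\qquad\text{for all }t\in J .
\]
Moreover, some $t\in J$ has $W(x_t)=O(1/M)$. Choose such a point $x_t\in Y_N$ for each $M$, and let $x$ be a subsequential limit. Then $x\in Y_N$, $W(x)=0$, and (b) holds.
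\end{proof}

\subsection{The Robustness of Neutral Partitions}\label{sec:robustness}

We now round the point given by Theorem~\ref{thm:fractional}. For $Z\subseteq V$, let $\vol(Z)$ be the sum of the degrees of its nodes. Say that $Z$ \emph{confines the regret} of $\pi$ if every node of positive regret is in $Z$ or adjacent to $Z$, and $\Reg(\pi)\le3\vol(Z)$.

\begin{lemma}\label{lem:confine}
Let $x$ be given by Theorem~\ref{thm:fractional} with $\tau=1/4$. Then $\|b(x)\|_1\le(16m+2n)/L$, and
\[
|H(x)|\le rK^3\chi L,\qquad |H(x)|=O\big(rL+\sqrt{rLm}\big).
\]
If $Z\supseteq H(x)$ and a partition $\pi$ agrees with $x$ outside $Z$, then $Z$ confines the regret of $\pi$.
\end{lemma}

\begin{proof}
The bias bound is (b) with $\Lambda\le2m/n$. If $S\subseteq H_{kk'}(x)$ is an independent set, then $B[S]=\tau I$, so $|S|=\nu(S)\le2rKL$ by (c). Put $f=|H_{kk'}(x)|$. The set $H_{kk'}(x)$ contains an independent set of size at least $f/\chi$. By Tur\'an's theorem it also contains one of size at least $f^2/(2m+f)$. Hence $f\le2rKL\chi$ and $f\le2rKL+\sqrt{4rKLm}$. Summing over the $\binom K2$ pairs of labels gives both bounds on $|H(x)|$.

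Let $i\notin Z$ have $a_i$ neighbors in $Z$. Then $|d_i^k-(Ax)_{ik}|\le a_i$ for all $k$, so (a) gives $\rho_i\le\frac12+2a_i$. Since $\rho_i$ is an integer, $\rho_i\le2a_i$. These nodes contribute at most $2\vol(Z)$ to the total regret. A node of $Z$ contributes at most its degree.
\end{proof}

\subsubsection{A Bounded Number of Unstable Nodes}

A bias of $\varepsilon n$ needs a number of checkpoints that depends only on $\varepsilon$ and the average degree.

\begin{theorem}\label{thm:bounded}
Let $0<\varepsilon\le1$ and $\bar d=2m/n$. For every graph and every ground truth with $r$ blocks, there is a partition with
\[
\sum_{k,\ell}\Big|n_{k\ell}-\frac{|V_\ell|}K\Big|\le\varepsilon n+rK
\]
whose regret is confined by a set of at most $rK^3\chi(8\bar d+3)/\varepsilon$ nodes. In particular, its total regret is $O(r\Delta^3/\varepsilon)$, independently of $n$.
\end{theorem}

\begin{proof}
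Apply Lemma~\ref{lem:confine} with $L=\lceil(8\bar d+2)/\varepsilon\rceil\le(8\bar d+3)/\varepsilon$, so that $\|b(x)\|_1\le\varepsilon n$. Take $Z=H(x)$. For each $\ell$, round the $K$ numbers $\sum_{i\in Z\cap V_\ell}x_{ik}$ up or down while preserving their sum. Assign the nodes of $Z\cap V_\ell$ to communities in these amounts. Each entry of the bias changes by less than one. The last assertion follows from $\chi\le\Delta+1$ and $\vol(Z)\le\Delta|Z|$.
\end{proof}

Take $K=2$ and $r=1$. Then every graph has a partition into two parts whose sizes differ by at most $\varepsilon n+2$, in which all but $O(\Delta^3/\varepsilon)$ nodes have at least half of their neighbors on their own side. Deleting $O(\Delta^3/\varepsilon)$ edges between the parts removes these exceptions. This does not decide the internal partition conjecture, which allows no exceptions but asks for no balance.

The linear dependence on $r$ is necessary. Let $G$ consist of $r$ disjoint cliques of size $\Delta+1$, taken as the blocks. An undivided clique contributes at least $\Delta+1$ to the bias, and a divided clique contains a node of positive regret. So there are at least $r(1-\varepsilon-K/(\Delta+1))$ such nodes.

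\subsubsection{Exactly Neutral Partitions}

To apply Lemma~\ref{lem:basic} we must remove the remaining bias by moving nodes. More checkpoints mean fewer such moves but more undecided nodes. Balancing the two costs gives our main result.

\begin{theorem}\label{thm:main}
For every graph and every ground truth with $r$ blocks, there is a neutral partition whose regret is confined by a set $Z$ with
\[
|Z|=O\Big(\min\Big\{\sqrt{r\chi(m+n)},\ r^{1/3}(m+n)^{2/3}\Big\}\Big).
\]
In particular, every node that is neither in $Z$ nor adjacent to $Z$ is robust.
\end{theorem}

\begin{proof}
List the nodes block by block and deal them cyclically to the $K$ communities. The result is neutral. Let $t_{k\ell}$ be its intersection numbers.

For $x\in X$, let $a_{k\ell}$ be the number of nodes $i\in V_\ell$ with $x_{ik}=1$. Keep $\min\{a_{k\ell},t_{k\ell}\}$ of them in community $k$, and let $Z$ be the set of all nodes that are not kept. Assign the nodes of $Z$ so that $n_{k\ell}=t_{k\ell}$ for all $k,\ell$. Since $a_{k\ell}-t_{k\ell}\le b(x)_{\ell k}+1$,
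\begin{equation}\label{eq:repair}
|Z|\le|H(x)|+\|b(x)\|_1+rK .
\end{equation}

Now take $x$ from Lemma~\ref{lem:confine}. Then $Z$ confines the regret, and
\[
|Z|=O\Big(\min\big\{r\chi L,\ rL+\sqrt{rLm}\big\}+\frac{m+n}L\Big).
\]
The choice $L=\lceil((m+n)/r)^{1/3}\rceil$ gives the second bound, because $r\le n$. If $r\chi\le m+n$, the choice $L=\lceil\sqrt{(m+n)/(r\chi)}\,\rceil$ gives the first. Otherwise the first bound exceeds $n$ and is trivial. The last assertion is Lemma~\ref{lem:basic}(i).
\end{proof}

\begin{corollary}\label{cor:main}
\begin{itemize}
\item[(i)] For every graph and every ground truth $\pi^\star$ with $r$ blocks, there is a partition $\pi$ with
\[
R(G,\pi)\ge1-O\big(\Delta^2\sqrt{r/n}\big),\qquad|\ARI(\pi,\pi^\star)|\le\frac{2K}{n-K}.
\]
After the deletion of $O(\Delta^2\sqrt{rn})$ edges, $\pi$ is an equilibrium for every $\gamma\in[0,1]$.
\item[(ii)] Along any sequence of graphs with uniformly integrable degree distributions and $r=o(n)$, there are neutral partitions of robustness $1-o(1)$.
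\end{itemize}
\end{corollary}

\begin{proof}
(i) The first bound of Theorem~\ref{thm:main} gives $|Z|=O(\Delta\sqrt{rn})$, so $\Reg(\pi)=O(\Delta^2\sqrt{rn})$. Apply Lemma~\ref{lem:basic}.

(ii) Uniform integrability means that $m=O(n)$ and that sets of $o(n)$ nodes have volume $o(n)$. The second bound gives $|Z|=o(n)$, so $\Reg(\pi)=o(n)$.
\end{proof}

Part (ii) applies whenever some moment of the degrees of order greater than one stays bounded, as for power laws with exponent greater than two. Some restriction on hubs is needed. In a star, every leaf that is separated from the center has positive regret, so no equitable partition has robustness above $1/K+o(1)$.

\subsubsection{Summary}

For bounded degree and fixed $r$, the use of $L$ checkpoints leaves $O(L)$ unstable nodes and a bias of $O(n/L)$. Theorem~\ref{thm:bounded} takes $L$ constant, and Theorem~\ref{thm:main} takes $L$ of order $\sqrt n$.

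The proofs of the regret bounds never use the sign of the entries of $A$. With $-A$ in place of $A$, the same bounds hold for the regret $d_i^{\sigma_i}-\min_kd_i^k$. They thus improve in the same way the bound of~\cite{ackk} for \emph{external} bisections, in which nodes want at least half of their neighbors on the other side.

\section{Analysis of Random Networks}\label{sec:random}

For fixed $r$, Corollary~\ref{cor:main}(i) is informative when $\Delta=o(n^{1/4})$. We now show that a little randomness removes this restriction. In this section $r$ is fixed, and implicit constants may depend on $K$ and $r$.

\subsection{Setup}

\paragraph{\textbf{Probabilistic model}}
Each pair $\{i,j\}$ is an edge independently with probability $p_{ij}\le1-\beta$, where $0<\beta\le1$. The expected degrees lie in $[D_{\min},D_{\max}]$. All of these parameters may depend on $n$, and we assume that
\begin{equation}\label{eq:model}
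\beta D_{\min}\ge n^{-1/9}D_{\max}.
\end{equation}

\paragraph{\textbf{Examples}}
The planted partition model of~\cite{felipe} has $K$ equal blocks, with edge probability $p$ inside blocks and $q<p$ between them. It satisfies~\eqref{eq:model} whenever $p\le1-n^{-1/9}$. So does an arbitrary regular graph in which each edge is deleted independently with probability $n^{-1/9}$.

\subsection{Robustness Without Accuracy at Every Density}

\begin{theorem}\label{thm:random}
Under~\eqref{eq:model}, the following holds with probability $1-o(1)$. For every ground truth with $r$ blocks, there is a neutral partition $\pi$ with $R(G,\pi)\ge1-O(1/\log n)$.
\end{theorem}

Some noise is necessary. If the blocks are disjoint cliques whose sizes are divisible by $K$, every neutral partition has robustness zero.

The proof has two parts. First, every graph has a neutral partition whose average regret is far below the scale $\sqrt\Delta$ of random fluctuations. Second, in a random graph no partition has many nodes whose regret is positive and that small. The second part adapts a union bound of Ferber et al.~\cite[Lemma~3.2]{ferber}.

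\begin{lemma}\label{lem:mean}
For every graph and every ground truth with $r$ blocks, some neutral partition has total regret $O(\sqrt\Delta\,n^{15/16})$.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:fractional} with $L=\lceil n^{3/4}\rceil$ and $\tau=\sqrt\Delta\,n^{-1/16}$. Then $\Lambda\le\sqrt\Delta\,n^{1/8}$, so $\|b(x)\|_1\le4n^{7/16}$.

Let $S=H_{kk'}(x)$, $f=|S|$ and $\nu=\nu(S)=O(n^{3/4})$. The matrix $A[S]$ has trace zero, and $f-\nu$ of its eigenvalues are below $-\tau$. The squares of its eigenvalues sum to at most $f\Delta$. Applying Cauchy--Schwarz to the other $\nu$ eigenvalues gives $(f-\nu)\tau\le\sqrt{\nu f\Delta}$. Hence $f\le\max\{2\nu,\,4\nu\Delta/\tau^2\}$, and $|H(x)|=O(n^{7/8})$.

Form a partition $\pi'$ by placing each node $i$ in community $k$ with probability $x_{ik}$, independently. Condition (a) gives
\[
\rho_i\le2\tau+\sum_k|d_i^k-(Ax)_{ik}| .
\]
If $i$ has $a_i$ undecided neighbors, then $d_i^k$ has mean $(Ax)_{ik}$ and variance at most $a_i$. Therefore
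\[
\mathbb E\Reg(\pi')\le2\tau n+K\sum_i\sqrt{a_i}\le2\tau n+K\sqrt{n\Delta|H(x)|}=O(\sqrt\Delta\,n^{15/16}).
\]
Similarly, $\mathbb E\|b(\pi')\|_1\le\|b(x)\|_1+rK\sqrt{|H(x)|}=O(n^{7/16})$. By Markov's inequality, some outcome meets both bounds up to a factor of three.

By~\eqref{eq:repair}, applied to this outcome, moving $O(n^{7/16})$ nodes makes it neutral. Each move adds at most $3\Delta\le3\sqrt{\Delta n}$ to the total regret.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
If $D_{\max}\le n^{1/5}$, then $\Delta=O(n^{1/5})$ with probability $1-o(1)$, and Theorem~\ref{thm:main} gives robustness $1-O(n^{-1/10})$. (An edgeless graph has no regret at all.)

Otherwise put $D=D_{\min}$, so that $D\ge\beta D\ge n^{4/45}$. By the Chernoff bound, all degrees lie in $[D/2,2D_{\max}]$ with probability $1-o(1)$. On this event, Lemma~\ref{lem:mean} and~\eqref{eq:model} give a neutral partition of average regret $O(\sqrt{\beta D}\,n^{-1/144})$. Put $\xi=\sqrt{\beta D}\,n^{-1/288}\ge1$. Only $O(n^{1-1/288})$ nodes have regret above $\xi$.

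If $1\le\rho_i\le\xi$, then a community $k\ne\sigma_i$ that maximizes $d_i^k$ satisfies
\begin{equation}\label{eq:tie}
d_i^k\ge\frac D{2K},\qquad|d_i^k-d_i^{\sigma_i}|\le\xi .
\end{equation}
Let $t=\lceil C_1n/\log n\rceil$ for a large constant $C_1$. By Lemma~\ref{lem:basic}(i), it suffices to show that, with probability $1-o(1)$, no partition has $2t$ nodes $i$ that satisfy~\eqref{eq:tie} for some $k=k(i)\ne\sigma_i$.

Put $\mu_i=\sum_{j\in\C_{k(i)}}p_{ij}$. Call $i$ \emph{light} if $\mu_i<D/(24K)$, and \emph{heavy} otherwise. Among any $2t$ nodes, $t$ are of the same kind. Fix a partition, a set $S$ of $t$ nodes and labels $k(i)$ for $i\in S$ such that all nodes of $S$ are of the same kind. There are at most $(K(K+1))^n$ choices. We bound the probability that~\eqref{eq:tie} holds throughout $S$.

\textbf{Light nodes.} Count the edges $\{i,j\}$ with $i\in S$ and $j\in\C_{k(i)}$. Their expected number is at most $tD/(24K)$, whereas~\eqref{eq:tie} requires at least $tD/(4K)$. By the Chernoff bound, this has probability at most $2^{-tD/(4K)}$.

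\textbf{Heavy nodes.} There is $S'\subseteq S$ with $|S'|\ge t/8$ such that $\sum_{j\in\C_{k(i)}\setminus S'}p_{ij}\ge\mu_i/2$ for all $i\in S'$. To see this, sample each node of $S$ with probability $1/4$, and then discard each $i$ for which the sample carries more than half of $\mu_i$. By Markov's inequality, a sampled node survives with probability at least $1/2$.

Condition on all pairs except those joining a node $i\in S'$ to $\C_{k(i)}\setminus S'$. For $i\in S'$, the differences $d_i^{k(i)}-d_i^{\sigma_i}$ are now independent. Each is a constant plus a sum of independent Bernoulli variables of total variance at least $\beta D/(48K)$. Such a sum of variance $v$ takes any given value with probability $O(v^{-1/2})$. So each difference lies in $[-\xi,\xi]$ with probability $O(n^{-1/288})$, and all of them do with probability at most $(O(n^{-1/288}))^{t/8}$.

For large $C_1$, both bounds are $o\big((K(K+1))^{-n}\big)$. A union bound completes the proof.
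\end{proof}

\subsection{Margins as an Alternative Certificate}

Robustness records only whether each node prefers its own community. The strength of that preference is more informative, as a standard spectral computation shows. Define the \emph{mean margin} of a partition as $\bar\mu=\frac1n\sum_i\big(d_i^{\sigma_i}-\max_{k\ne\sigma_i}d_i^k\big)$.

\begin{proposition}\label{prop:margin}
In the planted partition model with planted partition $\pi^\star$, every partition $\pi$ into $K$ communities of equal size satisfies
\[
\ARI(\pi,\pi^\star)\ge\frac{K(\bar\mu-\|A-\mathbb EA\|)}{(p-q)n}-\frac{K-1}{n-K}.
\]
\end{proposition}

\begin{proof}
View $\pi$ as a point of $X$ and put $z=\pi-c$. Then $\|z\|_2^2=(1-1/K)n$ and
\[
\ip{z}{Az}=\frac1K\sum_{i}\sum_{k}(d_i^{\sigma_i}-d_i^k)\ge\bar\mu\|z\|_2^2 .
\]
The columns of $z$ sum to zero, so $\ip{z}{(\mathbb EA)z}=(p-q)\|b(\pi)\|_2^2-p\|z\|_2^2$. Hence
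\[
\omega:=\frac{K^2\|b(\pi)\|_2^2}{(K-1)n^2}\ge\frac{K(\bar\mu-\|A-\mathbb EA\|)}{(p-q)n}.
\]
Substituting $\sum_{k,\ell}n_{k\ell}^2=\|b(\pi)\|_2^2+n^2/K^2$ in the definition of the index gives $\ARI=\omega-(1-\omega)(K-1)/(n-K)$.
\end{proof}

\subsection{Summary}

In the planted partition model, neutral partitions reach robustness $1-o(1)$. Whenever the robustness of the planted partition stays bounded away from one, they outscore it. By contrast, $\|A-\mathbb EA\|=O(\sqrt{np})$ with high probability when $np\ge\log n$~\cite{leirinaldo}. So when $(p-q)n$ is much larger than $\sqrt{np}$, a mean margin close to $(p-q)n/K$ does certify an index close to one.

\section{Conclusion}\label{sec:conclusion}

Stability of almost all nodes at all resolutions is not evidence of community structure. Every sparse network has partitions with this property, and they can be chosen to cut evenly across any prescribed ground truth with large blocks. When robustness does predict accuracy, the explanation must involve the way the candidate partitions were generated. The same argument reduces the number of exceptional nodes in nearly balanced internal partitions of bounded-degree graphs from $o(n)$ to a constant.

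Several questions remain. We do not know whether the condition $\Delta=o(n^{1/4})$ for arbitrary graphs can be weakened to $\Delta=o(n)$, which the star shows to be the most one could hope for. We do not know whether exact neutrality requires $\sqrt n$ exceptions for bounded $\Delta$ and $r$. The proof says nothing when $K$ is not a prime power, starting with $K=6$. Finally, it would be useful to find the partitions of Theorems~\ref{thm:bounded} and~\ref{thm:main} in polynomial time.

\appendix

\section{Table of Notation}\label{sec:notation}

\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$n,\ m,\ \Delta,\ \chi$ & Numbers of nodes and edges, maximum degree, chromatic number\\
$\pi=\{\C_1,\dots,\C_K\}$ & Partition, with node $i$ in $\C_{\sigma_i}$\\
$\pi^\star=\{V_1,\dots,V_r\}$ & Ground truth, with $n_{k\ell}=|\C_k\cap V_\ell|$\\
$d_i^k,\ \hat d_i^k$ & Friends and strangers of node $i$ in $\C_k$\\
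$\rho_i,\ \Reg(\pi),\ R(G,\pi)$ & Regret, total regret, robustness\\
$X,\ c,\ b(x)$ & Fractional partitions, their center, bias\\
$H_{kk'}(x),\ H(x)$ & Nodes undecided between $k$ and $k'$, all undecided nodes\\
$B=A+\tau I,\ F$ & Shifted adjacency matrix and its potential\\
$\nu(S)$ & Number of nonnegative eigenvalues of $B[S]$\\
$\Theta_N,\ L,\ M$ & Parameter space of a family, number of checkpoints, length of a period\\
\bottomrule
\end{tabular}
\end{center}

\begin{thebibliography}{99}

\bibitem{arenas} A.~Arenas, A.~Fern\'andez, S.~G\'omez, Analysis of the structure of complex networks at different resolution levels, New J. Phys. 10 (2008) 053039.

\bibitem{felipe} L.~L. Felipe, K.~Avrachenkov, D.~S. Menasch\'e, From Leiden to Pleasure Island: The Constant Potts Model for community detection as a hedonic game, arXiv:2509.03834 (2025).

\bibitem{cpm} V.~A. Traag, P.~Van Dooren, Y.~Nesterov, Narrow scope for resolution-limit-free community detection, Phys. Rev. E 84 (2011) 016114.

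\bibitem{leiden} V.~A. Traag, L.~Waltman, N.~J. van Eck, From Louvain to Leiden: guaranteeing well-connected communities, Sci. Rep. 9 (2019) 5233.

\bibitem{ari} L.~Hubert, P.~Arabie, Comparing partitions, J. Classification 2 (1985) 193--218.

\bibitem{ackk} M.~Anastos, O.~Cooley, M.~Kang, M.~Kwan, Partitioning problems via random processes, arXiv:2307.06453 (2023).

\bibitem{guimera} R.~Guimer\`a, M.~Sales-Pardo, L.~A.~N. Amaral, Modularity from fluctuations in random graphs and complex networks, Phys. Rev. E 70 (2004) 025101.

\bibitem{good} B.~H. Good, Y.-A. de Montjoye, A.~Clauset, Performance of modularity maximization in practical contexts, Phys. Rev. E 81 (2010) 046106.

\bibitem{badminima} A.~Coja-Oghlan, L.~Krieg, J.~C. Lawnik, O.~Scheftelowitsch, Bad local minima exist in the stochastic block model, arXiv:2407.17851 (2024).

\bibitem{ogp} S.~Bhamidi, D.~Gamarnik, R.~van der Hofstad, N.~Litvak, P.~Pra{\l}at, F.~Skerman, Y.~Tousinejad, The stochastic block model has the overlap graph property for modularity, arXiv:2605.10911 (2026).

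\bibitem{stiebitz} M.~Stiebitz, Decomposing graphs under degree constraints, J. Graph Theory 23 (1996) 321--324.

\bibitem{banlinial} A.~Ban, N.~Linial, Internal partitions of regular graphs, J. Graph Theory 83 (2016) 5--18.

\bibitem{linzeng} S.~Lin, Q.~Zeng, Internal partitions of $5$-regular and $8$-regular graphs, arXiv:2610.19014 (2026).

\bibitem{ferber} A.~Ferber, M.~Kwan, B.~Narayanan, A.~Sah, M.~Sawhney, Friendly bisections of random graphs, arXiv:2105.13337 (2021).

\bibitem{dandi} Y.~Dandi, D.~Gamarnik, L.~Zdeborov\'a, Maximally-stable local optima in random graphs and spin glasses: phase transitions and universality, arXiv:2305.03591 (2023).

\bibitem{minzer} D.~Minzer, A.~Sah, M.~Sawhney, On perfectly friendly bisections of random graphs, arXiv:2305.03543 (2023).

\bibitem{volovikov} A.~Yu. Volovikov, On a topological generalization of the Tverberg theorem, Math. Notes 59 (1996) 324--326.

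\bibitem{matousek} J.~Matou\v{s}ek, Using the Borsuk--Ulam Theorem, Springer, 2003.

\bibitem{alon} N.~Alon, Splitting necklaces, Adv. Math. 63 (1987) 247--253.

\bibitem{lazer} A.~C. Lazer, S.~Solimini, Nontrivial solutions of operator equations and Morse indices of critical points of min-max type, Nonlinear Anal. 12 (1988) 761--775.

\bibitem{beckfiala} J.~Beck, T.~Fiala, ``Integer-making'' theorems, Discrete Appl. Math. 3 (1981) 1--8.

\bibitem{marquesneves} F.~C. Marques, A.~Neves, Existence of infinitely many minimal hypersurfaces in positive Ricci curvature, Invent. Math. 209 (2017) 577--616.

\bibitem{halfvolume} L.~Mazurowski, X.~Zhou, The half-volume spectrum of a manifold, arXiv:2302.07722 (2023).

\bibitem{leirinaldo} J.~Lei, A.~Rinaldo, Consistency of spectral clustering in stochastic block models, Ann. Statist. 43 (2015) 215--237.

\end{thebibliography}

\end{document}
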